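# Adaptive Catalyst for Coordinate Descent: The Price of Unknown Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization in $\mathbb R^n$ by methods that keep one working point and access one coordinate of it per step. Let $L$ bound the average of the coordinate Lipschitz constants, let $R$ bound the distance to a solution, and put $\kappa=LR^2/\varepsilon\ge1$. If the individual constants are known, Catalyst-accelerated coordinate descent finds an $\varepsilon$-solution in $\tilde O(n\sqrt\kappa)$ steps. We show that if they are unknown, the optimal number of steps is $\tilde\Theta(n^{6/5}\kappa^{2/5})$ in the high-dimensional regime $n\ge\kappa^3$. The upper bound, $\tilde O(n\sqrt\kappa+n^{6/5}\kappa^{2/5})$, holds in every dimension. It is attained by the Monteiro–Svaiter envelope with a new inner method that uses only partial derivatives. The lower bound holds for all randomized methods of this type, even if each step reveals the objective on a whole coordinate line. In particular, such methods need $\tilde\Omega(n^{6/5})$ steps on some strongly convex problems for which importance sampling needs $O(n)$.

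## 1. Introduction

Randomized coordinate descent [2] has two main advantages. Its steps are cheap, because each changes one variable. Under importance sampling, its rate depends on the average $\bar L_f$ of the coordinate Lipschitz constants $\beta_1,\dots,\beta_n$ rather than on the largest one. Directly accelerated versions [2–5] move all variables at every step, so they keep the first advantage only for specially structured objectives.

Ivanova, Pasechnyuk, Grishchenko, Shulgin, Gasnikov and Matyukhin [1] observed that a Catalyst scheme [6] built on the Monteiro–Svaiter envelope [7] keeps both advantages. It needs $\tilde O(n\sqrt{\bar L_fR^2/\varepsilon})$ cheap steps; a detailed analysis is given in [8]. Here and below, a tilde hides logarithmic factors.

The drawback is that all the $\beta_i$ must be known. One aim of [1] was to remove this requirement by placing Nesterov's Random Adaptive Coordinate Descent Method (RACDM) inside the envelope. The same rate is listed there for this combination, but a footnote explains that it is justified only for the non-adaptive variant. Backtracking finds a step size once a coordinate has been drawn. It does not say which coordinates to draw. It has therefore remained unclear whether any method can be adaptive, accelerated and cheap per step while keeping this rate.

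We show that this is impossible, and we determine the best possible rate in high dimension. With $L\ge\bar L_f$ and $\kappa=LR^2/\varepsilon$, the main result can be stated briefly: **for $1\le\kappa\le n^{1/3}$, coordinate methods that do not know the individual constants have complexity $n^{6/5}\kappa^{2/5}$, up to logarithmic factors.** Thus unknown smoothness, which backtracking handles almost for free in full-gradient methods, has a polynomial price here.

In Section 2 we construct the method. For comparison, the standard analyses of uniform sampling inside the envelope and of the Fast Gradient Method (FGM) give only $\tilde O(n^{3/2}\sqrt\kappa)$ in terms of the average constant. Our inner method probes every coordinate at logarithmically many distances, both uphill and downhill. By convexity, these probes restrict how the gradient can change throughout the current level set. Progress can then be blocked only by many underestimated coordinates at once, and all the estimates together can be corrected only a limited number of times.

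In Section 3 we prove the lower bound, without a linear-span assumption or a bound on the query points. In Section 4 we derive the complexity estimates for convex and strongly convex problems. We also treat the case where only bounds $L_d\le\bar L_f\le L_u$ are given.

Adaptive coordinate frequencies have been studied in [9–11], among other works. As far as we know, they have not led to a worst-case rate in terms of $\bar L_f$ for unknown $\beta_i$, and recent accelerated non-uniform methods still take the constants as input [12]. Under matrix smoothness, Omiya, Poirion and Takeda [13] match the non-accelerated importance-sampling rate without smoothness information. They use dense random directions, so their steps change all coordinates. Earlier lower bounds for coordinate descent concern other questions, such as linear-span methods with known constants [3] or stochastic nonsmooth problems [14].

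Several ingredients are borrowed. The envelope is from [7], and its use with coordinate descent is from [1]. Doubling an estimate after a failed derivative test comes from RACDM [2]. Lemma 2 localizes the textbook proof of co-coercivity. The hard function uses Nemirovski's maximum of shifted pieces and the associated truncation argument [15, 16], local smoothing [17, 18], and a wall term in the spirit of [19].

## 2. The Main Scheme

Consider the problem
$$\min_{y\in\mathbb R^n}f(y),\qquad n\ge2,$$
where $f$ is convex and differentiable, and
$$|\nabla_if(x+se_i)-\nabla_if(x)|\le\beta_i|s|\qquad\text{for all }x,s,i .$$
Put $\bar L_f=\frac1n\sum_i\beta_i$. Then $\nabla f$ is $n\bar L_f$-Lipschitz in the Euclidean norm $\|\cdot\|$ [2, Lemma 2]. All methods start at $0$. Let $\mathcal F(L,R)$ be the class of such functions with $\bar L_f\le L$ and with a minimizer $x_\star$ satisfying $\|x_\star\|\le R$. We write $v_B$ for the vector $v$ with its entries outside $B$ set to zero.

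**Definition 1.** A *coordinate method* keeps one working point $x$, initially $0$. In one *step* it chooses an index $i$, receives the function $s\mapsto f(x+se_i)$, and may replace $x_i$ by any real number. Randomness, memory and all other computations are free. The output may be any point of $\mathbb R^n$.

A full gradient, or a move to an arbitrary point, takes at most $n$ steps. This is the accounting used for the sparse softmax problem in [1, 8], where a full-vector operation costs as much as $n$ coordinate updates. The method of this section needs only *elementary* steps, which set $x_i$ to a chosen value and read the single number $\nabla_if(x)$.

For $\lambda>0$ define
$$F_{\lambda,x}(y)=f(y)+\tfrac\lambda2\|y-x\|^2 .$$

> **Algorithm 1. Monteiro–Svaiter envelope**
>
> **Parameters:** $\lambda>0$, $K\ge1$, $y^0=z^0$, $A_0=0$.
>
> For $j=0,\dots,K-1$:
> 1. Set $a_{j+1}=\frac{1+\sqrt{1+4\lambda A_j}}{2\lambda}$, $\;A_{j+1}=A_j+a_{j+1}$, $\;x^{j+1}=\frac{A_jy^j+a_{j+1}z^j}{A_{j+1}}$.
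> 2. With $x=x^{j+1}$, find a point $u=y^{j+1}$ such that
> $$\|\nabla F_{\lambda,x}(u)\|\le\tfrac\lambda2\|u-x\|.\tag{1}$$
> 3. Set $z^{j+1}=z^j-a_{j+1}\nabla f(y^{j+1})$.
>
> **Output:** $y^K$.

**Theorem 1** ([7, Theorem 3.6 and Lemma 3.7]; see also [1, Section 2]). *Algorithm 1 satisfies $f(y^K)-f(x_\star)\le2\lambda\|y^0-x_\star\|^2/K^2$.*

Fix $L\ge\bar L_f$ and an integer $k\in[1,n]$, and set $\lambda=kL$. With known constants one would take $k=1$. A larger $k$ slows the outer loop but makes the constants cheaper to learn.

The inner method runs in epochs. It maintains estimates $\hat\beta_i$, which are initialized once and kept across all epochs and outer iterations.

> **Algorithm 2. One epoch of coordinate descent with probes**
>
> **Parameters:** $F=F_{\lambda,x}$ and a point $u$ with $G=\|\nabla F(u)\|>0$.
>
> 1. Let $S=\{\pm2^lG/\lambda:\ l\in\mathbb Z,\ |l|\le\lceil\log_2(3n)\rceil\}$. For every $i$ set
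> $$b_i=L+\max_{s\in S}\frac{\nabla_if(u+se_i)-\nabla_if(u)}{s},\qquad r_i=2\lambda+kb_i+\hat\beta_i .$$
> 2. Set $y=u$. Perform $N_0=528n$ trials of the following form, stopping early after the $k$-th rejection.
>    - Draw $i$ with probability $r_i/W$, where $W=\sum_lr_l$. Put $g_i=\nabla_iF(y)$ and $y'=y-(g_i/r_i)e_i$.
>    - If $g_i\nabla_iF(y')\ge g_i^2/2$, *accept*: set $y=y'$.
>    - Otherwise *reject*: keep $y$, double $\hat\beta_i$, and increase $r_i$ by $2nL$.
>
> **Output:** $u^+=y$.

> **Algorithm 3. Adaptive Catalyst with probes**
>
> **Parameters:** $L$, $k$, $K$.
>
> Set $\lambda=kL$ and $\hat\beta_i=\lambda$ for all $i$. Run Algorithm 1 from $0$. In its step 2, start from $u=x$, and replace $u$ by the output of Algorithm 2 for as long as (1) fails.

In the next three lemmas, $y_\star$ is the minimizer of $F$ and $\Delta=F(u)-F(y_\star)$. The function $F$ is $\lambda$-strongly convex, and $\nabla F$ is Lipschitz with constant $nL+\lambda\le2n\lambda$. Also $L\le b_i\le L+\beta_i$ and $\beta_i\le nL$. We write $b(B)=\sum_{i\in B}b_i$.

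**Lemma 1.** *In Algorithm 3:*

*(a) an accepted trial decreases $F$ by at least $g_i^2/(2r_i)$;*

*(b) each coordinate is rejected at most once per epoch, and the whole run has at most $2n/k$ rejections;*

*(c) at all times $r_i\ge\max\{\lambda,kb_i\}$ and $n\lambda\le W\le11n\lambda$.*

*Proof.* Convexity gives $F(y')\le F(y)-g_i\nabla_iF(y')/r_i$, which proves (a).

We have $|\nabla_iF(y')-g_i|\le(\lambda+\beta_i)|g_i|/r_i$, so a trial is accepted whenever $r_i\ge2\lambda+2\beta_i$. After one rejection this inequality holds until the epoch ends. It also follows that a rejection requires $\hat\beta_i<2\beta_i$. If coordinate $i$ is rejected for the $J$-th time in the run, then $J\le2^{J-1}<2\beta_i/\lambda$. Summing over $i$ proves (b).

The same observation gives $\hat\beta_i\le\lambda+4\beta_i$. Therefore
$$W\le2n\lambda+2knL+(n\lambda+4nL)+2knL\le11n\lambda .$$
The lower bounds in (c) are immediate. ∎

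The number $b_i$ is measured on a single line and may be much smaller than $\beta_i$. Nevertheless, a set of coordinates with small $b(B)$ cannot conceal a large change of the gradient.

**Lemma 2.** *Let $\Delta/2\le F(y)-F(y_\star)\le\Delta$ and $g=\nabla F(y)$. If $b(B)\le\lambda/400$, then*
$$\lambda\Delta\le12\left(\|g_{B^c}\|^2+\lambda^2\|y-u\|^2+\lambda^2\|(u-y_\star)_B\|^2\right).$$

*Proof.* Both $u$ and $y$ lie within distance $\rho=\sqrt{2\Delta/\lambda}$ of $y_\star$. Put $D=\Delta+2\rho\|g\|$. Since $F-f$ is convex, for $v\in\{y,y_\star\}$ we have
$$f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le F(u)-F(v)-\langle\nabla F(v),u-v\rangle\le D .$$
Convexity at $v$ and at $u+se_i$ now gives, for $s\in S$,
$$s\nabla_if(v)-D\le f(u+se_i)-f(u)\le s\nabla_if(u+se_i)\le s\nabla_if(u)+b_is^2 .$$
As $S$ is symmetric,
$$|\nabla_if(v)-\nabla_if(u)|\le D/|s|+b_i|s|\qquad(s\in S).\tag{2}$$

We check that $S$ contains a suitable scale. From $\|g\|\le2n\lambda\rho$ we get $\Delta\le D\le9n\Delta$. Moreover,
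$$\frac{G^2}{4n\lambda}\le\Delta\le\frac{G^2}{2\lambda},\qquad\frac\lambda n\le b_i\le2n\lambda .$$
Hence $s_0=\sqrt{D/b_i}$ lies in $[G/(3n\lambda),\,3nG/\lambda]$, and $S$ meets $[s_0,2s_0]$. So (2) yields
$$|\nabla_if(v)-\nabla_if(u)|\le\tfrac52\sqrt{b_iD}.$$

Apply this with both values of $v$ in the identity $g=\lambda(y-y_\star)+\nabla f(y)-\nabla f(y_\star)$. We obtain
$$\|g_B\|\le\lambda\|(y-y_\star)_B\|+5\sqrt{b(B)D}.$$
Strong convexity gives $\|g\|^2\ge2\lambda(F(y)-F(y_\star))\ge\lambda\Delta$. Thus $D\le4\|g\|^2/\lambda$ and $5\sqrt{b(B)D}\le\|g\|/2$. Consequently,
$$\tfrac12\sqrt{\lambda\Delta}\le\tfrac12\|g\|\le\|g_{B^c}\|+\lambda\|y-u\|+\lambda\|(u-y_\star)_B\| .$$
Squaring proves the claim. ∎

The next lemma says that, on average, an epoch removes a constant fraction of the gap or corrects $\Omega(k)$ estimates.

**Lemma 3.** *Let $X=(F(u)-F(u^+))/\Delta$, and let $kY$ be the number of rejections in the epoch. Conditionally on the history before the epoch, $\mathbb E[X+Y]\ge c_0$ for an absolute constant $c_0>0$.*

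*Proof.* Let $y_t$ and $W_t$ be the values before trial $t=0,\dots,N_0-1$. Let $B_t$ be the set of coordinates that would be rejected if drawn at this trial, and put $v_t=(\nabla F(y_t))_{B_t^c}$. After an early stop, freeze $y_t$ and $W_t$, and set $B_t=\varnothing$ and $v_t=0$. For every $t$,
$$1\le Y+2X+\frac{400\,b(B_t)}\lambda+\frac{12}{\lambda\Delta}\left(\|v_t\|^2+\lambda^2\|y_t-u\|^2+\lambda^2\|(u-y_\star)_{B_t}\|^2\right).\tag{3}$$
Indeed, $Y=1$ if the epoch has stopped, and $2X\ge1$ if the gap has fallen below $\Delta/2$. Otherwise, either $b(B_t)>\lambda/400$ or Lemma 2 applies. We bound the last four terms of (3) using Lemma 1.

Trial $t$ is rejected with conditional probability at least $k\,b(B_t)/(11n\lambda)$. Hence
$$\mathbb E\sum_tb(B_t)\le11n\lambda\,\mathbb EY .\tag{4}$$

The conditional expected decrease of $F$ at trial $t$ is at least $\|v_t\|^2/(2W_t)$. Hence
$$\mathbb E\sum_t\frac{\|v_t\|^2}{W_t}\le2\Delta\,\mathbb EX,\qquad\mathbb E\sum_t\|v_t\|^2\le22n\lambda\Delta\,\mathbb EX .\tag{5}$$

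Whenever $i\in B_t$, coordinate $i$ is rejected with probability at least $1/(11n)$. It is rejected at most once, so the expected number of $t$ with $i\in B_t$ is at most $11n$. Hence
$$\mathbb E\sum_t\|(u-y_\star)_{B_t}\|^2\le11n\|u-y_\star\|^2\le22n\Delta/\lambda .\tag{6}$$

The increment $y_{t+1}-y_t$ has conditional mean $-v_t/W_t$ and conditional second moment at most $\|v_t\|^2/(\lambda W_t)$. By Young's inequality and $N_0/W_t\le528/\lambda$,
$$\mathbb E\|y_{t+1}-u\|^2\le\Big(1+\frac1{N_0}\Big)\mathbb E\|y_t-u\|^2+\frac{529}\lambda\,\mathbb E\frac{\|v_t\|^2}{W_t}.$$
Unrolling this recursion and using (5) gives
$$\mathbb E\|y_t-u\|^2\le1058\,e\,\Delta\,\mathbb EX/\lambda .\tag{7}$$

Sum (3) over $t$, take expectations, and substitute (4)–(7). The result is $528n\le264n+Cn\,\mathbb E[X+Y]$ for an absolute constant $C$. ∎

**Theorem 2.** *Let $f\in\mathcal F(L,R)$. Algorithm 3 terminates almost surely, and its output satisfies $f(y^K)-f(x_\star)\le2kLR^2/K^2$. The expected number of elementary steps is*
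$$O\Big(n\ln n\,\Big(K\ln n+\frac n{k^2}\Big)\Big).$$
*In particular, for $k=\lceil\sqrt{n/K}\rceil$ it takes $O(nK\ln^2n)$ steps in expectation, and*
$$f(y^K)-f(x_\star)\le\frac{2LR^2}{K^2}\Big(1+\sqrt{\frac nK}\Big).\tag{8}$$

*Proof.* The accuracy bound is Theorem 1. To count epochs, consider one outer iteration with center $x$. Its initial gap is at most $n\lambda\|x-y_\star\|^2$. Once the gap has decreased by a factor of $50n^3$, strong convexity gives $\|u-y_\star\|\le\|x-y_\star\|/(5n)$. Then
$$\|\nabla F(u)\|\le\tfrac25\lambda\|x-y_\star\|\le\tfrac\lambda2\|u-x\|,$$
so (1) holds.

An epoch multiplies the gap by $1-X\le e^{-X}$, where $0\le X\le1$. Thus the values $X$ in one outer iteration sum to at most $1+\ln(50n^3)$. By Lemma 1(b), the values $Y$ in the whole run sum to at most $2n/k^2$. Both bounds hold on every trajectory. By Lemma 3, the expected number of epochs is at most
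$$c_0^{-1}\left(K\big(1+\ln(50n^3)\big)+2n/k^2\right).$$
An epoch, including its probes and the subsequent test (1), takes $O(n\ln n)$ steps. Each outer iteration takes $O(n)$ further steps. ∎

If the weights $r_i$ are stored in a binary tree, the method's own arithmetic is $O(n\ln n)$ per epoch. This is $O(1)$ per step on average.

Theorem 2 also explains the exponents. Accuracy $\varepsilon$ requires about $\sqrt{k\kappa}$ outer iterations, while learning takes about $n/k^2$ epochs. These two quantities balance at $n^{1/5}\kappa^{2/5}$.

## 3. The Lower Bound

We now show that the factor $\sqrt{n/K}$ in (8) is necessary, up to logarithms, for $K\le n^{1/3}$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $L,R>0$, and let $K$ be an integer with $1\le K\le c\sqrt{n/\ln n}$. For every randomized coordinate method that makes at most $nK$ steps, there is $f\in\mathcal F(L,R)$ such that, with probability at least $9/10$, its output $\hat x$ satisfies*
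$$f(\hat x)-f(x_\star)\ge c\,\frac{LR^2}{K^2}\min\left\{\sqrt{\frac n{K\ln n}},\ \frac n{K^2\ln n}\right\}.$$

The hard function is a smoothed maximum of $h+1$ pieces. Piece $t\ge1$ is tied to a hidden group of about $k$ coordinates, and it stays high until most of that group has been moved. A one-sided penalty on the other coordinates keeps later groups invisible to individual probes. Piece $0$ is a wall that dominates when many coordinates are moved far. The method therefore has to find the groups one at a time, at a cost of $\Omega(n)$ steps each.

### 3.1. The Hard Function

Let an integer $h\ge2$ and a real number $k$ satisfy
$$k\ge100\ln n,\qquad h^2k\le n/6000 .\tag{9}$$
Put
$$\delta=\frac1{50h},\qquad\gamma=\frac{10}k,\qquad w=\frac\delta{4\gamma\ln n}.$$
Assign the indices independently to disjoint groups $T_1,\dots,T_h$. An index joins each group with probability $k/n$, and otherwise joins none. Write $T_{\le t}=T_1\cup\dots\cup T_t$, with $T_{\le0}=\varnothing$. Independently, draw shifts $\xi_i$ uniformly from $[\delta,5\delta]$.

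Call the instance *regular* if $|T_t|\le2k$ for all $t$. By the Chernoff bound, this fails with probability at most $he^{-k/3}\le hn^{-5}$.

For $a>0$ let $H_a(s)=\max_{0\le y\le1}(ys-ay^2/2)$. This function is convex and vanishes for $s\le0$. Its derivative takes values in $[0,1]$ and is $1/a$-Lipschitz. Moreover,
$$0\le s_+-H_a(s)\le\min\{s_+,a/2\}.\tag{10}$$
Define
$$\varphi(s)=\gamma H_w(-s-\delta),\qquad Q(x)=\frac{60}{n\delta}\sum_{i=1}^nH_{\delta/10}(|x_i|),\qquad\psi_0(x)=\tfrac14+H_1(Q(x)-1),$$
and, for $1\le t\le h$,
$$\psi_t(x)=\max\Big\{\sum_{i\in T_t}\Big(y_i(1-x_i-\xi_i)-\frac\delta{2\gamma}y_i^2\Big):\ 0\le y_i\le\gamma,\ \sum_{i\in T_t}y_i\le1\Big\}.$$
The pieces are
$$P_t(x)=\psi_t(x)+\sum_{i\notin T_{\le t}}\varphi(x_i)-12t\delta,\qquad0\le t\le h .$$
Finally, let $\Phi(p)=\max_\pi\big(\langle\pi,p\rangle-\frac\delta2\|\pi\|^2\big)$, where $\pi$ ranges over the probability simplex. Put
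$$f_t=\Phi(P_0,\dots,P_t),\qquad f=f_h .$$

These functions are convex and differentiable, and $\max_tP_t-\delta/2\le f\le\max_tP_t$. We will use the following locality property:
$$P_j(x)\le\max_{r\le t}P_r(x)-\delta\ \text{ for all }j>t\quad\Longrightarrow\quad f(x)=f_t(x).\tag{11}$$
To verify it, move the weight $\pi_j$ to a maximizing index $r\le t$. The objective in the definition of $\Phi$ changes by at least $\delta\pi_j(1-\pi_r)\ge0$.

**Lemma 4.** *For a regular instance, the indicator vector $x_\star$ of $T_{\le h}$ minimizes $f$. For an absolute constant $C$,*
$$\|x_\star\|^2\le2hk,\qquad f(x_\star)=\tfrac14-\tfrac\delta2,\qquad f(0)-f(x_\star)\le1,\qquad\bar L_f\le C\Big(\frac{h\ln n}{k^2}+\frac{h^2}n\Big).$$

*Proof.* The norm bound follows from regularity. By (9), $Q(x_\star)\le6000h^2k/n\le1$. Thus $P_0(x_\star)=1/4$, while $P_t(x_\star)=-12t\delta$ for $t\ge1$. By (11), $f(x_\star)=1/4-\delta/2$. This is the minimum, because $P_0\ge1/4$ everywhere. Also $P_t(0)\le1$ for all $t$, so $f(0)\le1$.

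To bound the constants, write $f=M+\Phi(p_0,\dots,p_h)$, where $M(x)=\sum_i\varphi(x_i)$ and $p_t=P_t-M$. The gradient of $\Phi$ takes values in the simplex and is $1/\delta$-Lipschitz. With $\beta_i(\cdot)$ denoting the $i$-th coordinate constant of a function, the chain rule gives
$$\beta_i(f)\le\frac\gamma w+\max_t\beta_i(p_t)+\frac1\delta\sum_t\sup_x|\nabla_ip_t(x)|^2 .$$

Here $\gamma/w=O(h\ln n/k^2)$. For $p_0=\psi_0$ we have $|\nabla_ip_0|=O(h/n)$ and $\beta_i(p_0)=O(h^2/n)$. For $t\ge1$, the function $p_t$ depends only on coordinates in $T_{\le h}$. On those coordinates, $|\nabla_ip_t|\le2\gamma$ and $\beta_i(p_t)\le\gamma/\delta+\gamma/w$. Consequently,
$$\beta_i(f)=O\Big(\frac{h\ln n}{k^2}+\frac{h^2}n\Big)+\mathbf 1\{i\in T_{\le h}\}\cdot O\Big(\frac hk+\frac{h^2}{k^2}\Big).$$
The second term contributes $O(h^2/n+h^3/(nk))$ to the average, and $h^3/(nk)\le h/k^2$ by (9). ∎

### 3.2. What a Coordinate Method Can Learn

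Put $\tau=\lfloor n/20\rfloor$, and fix a deterministic coordinate method that makes $(h-1)\tau$ steps. Divide these steps into stages $1,\dots,h-1$ of length $\tau$.

In the *truncated run*, the steps of stage $t$ are answered using $f_t$ in place of $f$. Let $x^{(t)}$ be the working point at the start of stage $t$ of this run. Let $x^{(h)}$ be its output, and regard stage $h$ as empty.

Let $\mathcal G_t$ be the σ-algebra generated by $T_1,\dots,T_t$ and the shifts on these groups. Then $x^{(t)}$ is $\mathcal G_{t-1}$-measurable, and all of stage $t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the indices outside $T_{\le t}$ are still independent. Each belongs to any specified later group with the same probability, which lies in $[k/n,2k/n]$.

Define
$$\nu(x)=\frac1n\|x\|_1,\qquad\eta_j(x)=\gamma\sum_{i\in T_j}\min\{|x_i|,w\}.$$

**Lemma 5.** *With probability at least $1-1/n$, for every stage $t$ of the truncated run, every $j>t$ and every point $x$ on a line queried in that stage,*
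$$\eta_j(x)\le40\,\nu(x)+\delta .$$

*Proof.* Fix a step of stage $t$ and an index $j>t$. Let $x^\circ$ be the working point with the chosen coordinate set to zero. Since $e^a\le1+2a$ on $[0,1]$,
$$\mathbb E\Big[\exp\frac{\eta_j(x^\circ)}{\gamma w}\,\Big|\,\mathcal G_t\Big]\le\exp\frac{4k\,\nu(x^\circ)}w .$$
By Markov's inequality, $\eta_j(x^\circ)\le40\nu(x^\circ)+3\gamma w\ln n$ except with probability $n^{-3}$.

Every $x$ on the queried line satisfies $\eta_j(x)\le\eta_j(x^\circ)+\gamma w$ and $\nu(x)\ge\nu(x^\circ)$. Since $4\gamma w\ln n=\delta$, the claim follows by a union bound over at most $h^2\tau\le n^2$ pairs of a step and an index $j$. ∎

The current group requires more care. With exact real answers, a method could mark the coordinates with tiny distinct values and try to decode the group from the oracle. The random shifts prevent this.

**Lemma 6.** *Fix $1\le t\le h$, and let $V=\{i\notin T_{\le t-1}:|x_i^{(t)}|\le\delta\}$. The following implication holds with probability at least $1-2n^{-5}$. If $|V|\ge0.8n$ and $|T_t|\le2k$, then at least $k/10$ indices $i\in T_t$ satisfy $x^{(t)}_i+\xi_i\le4\delta$ and are never chosen in stage $t$.*

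*Proof.* Condition on $\mathcal G_{t-1}$, and assume $|V|\ge0.8n$. Let
$$Z=\{i\in V\cap T_t:\ x^{(t)}_i+\xi_i\in[2\delta,4\delta]\},\qquad q=|Z|.$$
For each $i\in V$, the number $x_i^{(t)}+\xi_i$ falls in $[2\delta,4\delta]$ with probability exactly $1/2$. Given that it does, it is uniform there. Thus $q$ is binomial with mean at least $0.4k$, and
$$\Pr(q<k/5)\le e^{-k/20}\le n^{-5}.$$

Condition further on the set $T_t\setminus Z$ and its shifts, and put $V'=V\setminus(T_t\setminus Z)$. For $i\in V'$, let $\omega_i=x_i^{(t)}+\xi_i$ if $i\in Z$, and let $\omega_i=*$ otherwise. By the preceding paragraph, the $\omega_i$ are independent and identically distributed. Condition also on their multiset. Their arrangement on $V'$ is then uniformly random, and both $q$ and $|T_t|$ are determined. Assume $q\ge k/5$ and $|T_t|\le2k$.

Each answer in stage $t$ is determined by the conditioned data and the values $\omega_i$ at the indices chosen so far, including the current one. Indeed, $P_0,\dots,P_{t-1}$ are known, and
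$$P_t(x)=\psi_t(x)+\sum_{i\notin T_{\le t-1}}\varphi(x_i)-\sum_{i\in T_t}\varphi(x_i)-12t\delta .$$
An index $i\in Z$ that has not yet been chosen in this stage has $|x_i|\le\delta$, so $\varphi(x_i)=0$. The function $\psi_t$ is symmetric in the numbers $x_i+\xi_i$. It therefore depends on these unchosen indices only through the remaining multiset of values.

It follows that the arrangement on the unchosen indices remains uniform throughout the stage. Each newly chosen index lies in $Z$ with conditional probability at most $q/(|V'|-\tau)\le2q/n$. The number of indices of $Z$ chosen in the stage is dominated by a binomial variable with mean at most $q/10$. It reaches $q/2$ with probability at most $(e/5)^{q/2}\le n^{-5}$. Otherwise at least $q/2\ge k/10$ indices of $Z$ remain unchosen. ∎

**Lemma 7.** *With probability at least $9/10$, the instance is regular and the method, run on $f$, returns a point $\hat x$ with $f(\hat x)-f(x_\star)\ge2/5$.*

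*Proof.* Assume regularity and the conclusions of Lemmas 5 and 6 for all stages. This event fails with probability at most $1/n+3hn^{-5}<1/10$.

Since $\xi_i\ge\delta$, we have $\psi_j(x)\le1+\gamma\sum_{i\in T_j}(-x_i-\delta)_+$. Together with (10) and $\varphi\ge0$, this gives
$$P_j(x)-P_r(x)\le1+\eta_j(x)-\psi_r(x)-12\delta\qquad(0\le r<j\le h).\tag{12}$$

Let $x$ lie on a line queried in stage $t$ of the truncated run, or let $t=h$ and $x=x^{(h)}$. There are two cases.

*Case 1: $\nu(x)>\delta/10$.* By (10), $Q(x)\ge30\nu(x)/\delta\ge\frac52+40\nu(x)$. Hence
$$\psi_0(x)\ge Q(x)-\tfrac54\ge1+40\nu(x).\tag{13}$$
Lemma 5 and (12) give $P_j(x)\le P_0(x)-\delta$ for all $j>t$.

*Case 2: $\nu(x)\le\delta/10$.* At most $n/10$ entries of $x$ exceed $\delta$ in absolute value. The points $x$ and $x^{(t)}$ differ in at most $n/20$ entries, and $|T_{\le h}|\le n/20$. Thus $|V|\ge0.8n$.

Lemma 6 supplies $q'\ge1/\gamma$ indices of $T_t$ with $x_i+\xi_i\le4\delta$. In the definition of $\psi_t$, take $y_i=1/q'$ on these indices and $y_i=0$ elsewhere. This gives
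$$\psi_t(x)\ge1-5\delta .\tag{14}$$
Lemma 5 gives $\eta_j(x)\le5\delta$ for $j>t$. By (12), $P_j(x)\le P_t(x)-\delta$ for all $j>t$.

In both cases (11) applies, so $f=f_t$ on every line queried in stage $t$. By induction over the steps, the actual run coincides with the truncated run. In particular, $\hat x=x^{(h)}$.

At this point, either $P_0\ge1$ by (13), or $P_h\ge1-5\delta-12h\delta\ge0.7$ by (14). Therefore $f(\hat x)\ge0.7-\delta/2$, and Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* Lemma 7 holds for every value of the method's random seed. By averaging, there is a fixed regular instance on which the error is at least $2/5$ with probability at least $9/10$.

Take
$$h=25K,\qquad k=\min\Big\{\sqrt{\frac{n\ln n}h},\ \frac n{6000h^2}\Big\}.\tag{15}$$
For small enough $c$, condition (9) holds and $(h-1)\tau\ge nK$. By Lemma 4, every regular instance belongs to $\mathcal F(L_0,R_0)$, where $R_0^2=2hk$ and $L_0=2Ch\ln n/k^2$. These deterministic numbers satisfy
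$$L_0R_0^2=O\Big(\max\Big\{K^{5/2}\sqrt{\frac{\ln n}n},\ \frac{K^4\ln n}n\Big\}\Big).\tag{16}$$
The rescaled function $x\mapsto\frac{LR^2}{L_0R_0^2}f(R_0x/R)$ belongs to $\mathcal F(L,R)$. A coordinate method for it defines a coordinate method for $f$ with the same number of steps. The error on the rescaled function is thus at least $\frac25LR^2/(L_0R_0^2)$, as required. ∎

## 4. Applications

In this section, lower bounds are stated for $n$ larger than an absolute constant.

### 4.1. Convex Problems

Let $N(n,\kappa)$ be the least number of steps in which some coordinate method finds an $\varepsilon$-solution with probability at least $1/2$ for every $f\in\mathcal F(L,R)$. Here $\kappa=LR^2/\varepsilon$.

**Corollary 1.** *For all $\kappa\ge1$,*
$$N(n,\kappa)=O\big((n\sqrt\kappa+n^{6/5}\kappa^{2/5})\ln^2n\big).$$
*Moreover,*
$$N(n,\kappa)=\begin{cases}\Omega\big(n^{6/5}\kappa^{2/5}/\ln^{1/4}n\big),&1\le\kappa\le n^{1/3},\\[2pt] \Omega\big(n^{5/4}\kappa^{1/4}/\ln^{1/2}n\big),&n^{1/3}\le\kappa\le n .\end{cases}$$
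*In particular, $N(n,\kappa)=\tilde\Theta(n^{6/5}\kappa^{2/5})$ for $1\le\kappa\le n^{1/3}$.*

*Proof.* For the upper bound, use (8) with $K=\lceil\max\{2\sqrt\kappa,(16n\kappa^2)^{1/5}\}\rceil$. Stop the run at twice the bound on its expected length, and apply Markov's inequality.

For the lower bounds, apply Theorem 3 with
$$K=\lfloor c'(n\kappa^2)^{1/5}/\ln^{1/4}n\rfloor\qquad\text{and}\qquad K=\lfloor c'(n\kappa)^{1/4}/\ln^{1/2}n\rfloor,$$
respectively. In each range, the error in Theorem 3 exceeds $LR^2/\kappa$ when the constant $c'$ is small enough. ∎

The second lower bound exceeds the rate for known constants by a factor of $\tilde\Omega((n/\kappa)^{1/4})$. Thus the price stays polynomial whenever $\kappa\le n^{1-a}$ for a fixed $a>0$.

### 4.2. Strongly Convex Problems and RACDM

**Corollary 2.** *Consider $\mu$-strongly convex functions with $\bar L_f\le L$, where $L$ and $\mu$ are given. Put $\kappa_\mu=L/\mu$.*

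*(a) For an integer $m\ge1$, the initial gap can be reduced by a factor of $2^m$ in an expected number of elementary steps*
$$O\big((mn\sqrt{\kappa_\mu}+m^{4/5}n^{6/5}\kappa_\mu^{2/5})\ln^2n\big).$$

*(b) If $2\le\kappa_\mu\le n^{1/3}$, every coordinate method that reduces the gap by a factor of $4$ with probability at least $1/2$ on this class needs $\Omega(n^{6/5}\kappa_\mu^{2/5}/\ln^{1/4}n)$ steps.*

*Proof.* (a) Run Algorithm 3 $m$ times with $K=\lceil\sqrt{8k\kappa_\mu}\rceil$. Start each run at the previous output and keep the estimates $\hat\beta_i$. By Theorem 1 and strong convexity, each run halves the gap. Lemma 1(b) bounds the rejections of all runs together. The proof of Theorem 2 therefore gives $O(n\ln^2n\,(mK+n/k^2))$ steps. Take $k=\lceil(n/(m\sqrt{\kappa_\mu}))^{2/5}\rceil$.

(b) Use the parameters (15) with $K=\lfloor c'(n\kappa_\mu^2)^{1/5}/\ln^{1/4}n\rfloor$. Add the known term $\frac{\mu_0}2\|x\|^2$ to $f$, where $\mu_0=1/(10hk)$. This gives the method no information and raises the optimal value by at most $1/10$. By Lemmas 4 and 7, the initial gap is at most $1$, while the final gap is at least $3/10$ with probability at least $9/10$.

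By (16), the average constant of the new function divided by $\mu_0$ is at most $1+5L_0R_0^2$. This is at most $\kappa_\mu$ for small $c'$. It remains to multiply the function by $\mu/\mu_0$. ∎

For $\kappa_\mu=2$, importance sampling reduces the gap by a constant factor in $O(n)$ steps [2]. Without the individual constants, $\tilde\Theta(n^{6/5})$ steps are necessary and sufficient. Part (a) shows that the extra cost becomes a lower-order term at very high accuracy.

RACDM, started from a common estimate of all the $\beta_i$, is a coordinate method, and so is its accelerated version. Hence RACDM does not satisfy Assumption 1 of [1] with $C_n=O(n)$ and the constant $\bar L_f$, when oracle calls are counted. The gap noted in the footnote of [1] cannot be closed by a better analysis or by a different adaptive coordinate method. The result of [1, 8] for known constants is unaffected.

### 4.3. Unknown Average Constant

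As in [1], suppose that only bounds $0<L_d\le\bar L_f\le L_u$ are available.

**Corollary 3.** *Given $L_d$, $L_u$, an integer $K\ge1$ and $\sigma\in(0,1/2]$, a coordinate method can find, with probability at least $1-\sigma$, a point $\hat x$ with*
$$f(\hat x)-f(x_\star)\le\frac{4\bar L_f\|x_\star\|^2}{K^2}\Big(1+\sqrt{\frac nK}\Big)$$
*in $O\big(nK\ln^2n\,\ln\frac{2L_u}{L_d}\,\ln\frac1\sigma\big)$ steps. Function values are used only to compare the final candidates.*

*Proof.* For each $L=2^jL_d$ with $0\le j\le\lceil\log_2(L_u/L_d)\rceil$, make $\lceil\log_2(1/\sigma)\rceil$ independent runs of Algorithm 3 with $k=\lceil\sqrt{n/K}\rceil$. Abort a run when it exceeds twice the step bound of Theorem 2. Return the completed output with the smallest value of $f$, or $0$ if there is none.

One of the values $L$ lies in $[\bar L_f,2\bar L_f]$. Each run with this value finishes with probability at least $1/2$, and its output then satisfies (8). ∎

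### 4.4. Theoretical Guarantees

The table lists worst-case numbers of steps on $\mathcal F(L,R)$ for $\kappa\ge1$, with logarithmic factors omitted. The second row uses the fact that $\max_i\beta_i$ and the Lipschitz constant of $\nabla f$ are both at most $nL$.

| Method | Needs the $\beta_i$ | Steps | Reference |
|---|---|---|---|
| Catalyst with importance sampling | yes | $n\kappa^{1/2}$ | [1, 8] |
| FGM, or Catalyst with uniform sampling | no | $n^{3/2}\kappa^{1/2}$ | standard |
| Algorithm 3 | no | $n\kappa^{1/2}+n^{6/5}\kappa^{2/5}$ | Corollary 1 |
| Lower bound, $\kappa\le n^{1/3}$ | no | $n^{6/5}\kappa^{2/5}$ | Corollary 1 |
| Lower bound, $n^{1/3}\le\kappa\le n$ | no | $n^{5/4}\kappa^{1/4}$ | Corollary 1 |

## Conclusion

For $1\le\kappa\le n^{1/3}$, we have determined the complexity of coordinate methods with unknown individual smoothness constants up to logarithmic factors. It is $n^{6/5}\kappa^{2/5}$, and a Catalyst-type method attains it.

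For $\kappa$ polynomially larger than $n^{1/3}$, our upper and lower bounds do not match. The lower bound also relies on the single working point in Definition 1. It does not cover implementations that keep several working points, or that exploit special structure to evaluate derivatives at arbitrary points at unit cost, as in [3].
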